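# The Power of Asymmetry in Linear Threshold Hashing Is Quadratic

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many bits are saved by using two linear threshold maps instead of one when Euclidean neighbors must be recognized from a Hamming distance. For Gaussian data in high dimension $d$, the best symmetric hash with error probability $\epsilon$ has $\Theta(d/\epsilon^2)$ bits, so no learning algorithm beats random hyperplanes by more than a constant factor. The best asymmetric hash has $\tilde\Theta(d/\epsilon)$ bits. In fixed dimension $d\ge3$, telling distance $1$ from distance $1+\epsilon$ throughout a region takes $\tilde\Theta(\epsilon^{-2+3/(d+2)})$ symmetric bits and $\tilde\Theta(1/\epsilon)$ asymmetric bits.

## 1 Introduction

A common way to build a binary hash is to record on which side of each of $k$ hyperplanes a point lies. The hyperplanes may be random [6] or learned from data [10, 19], and two points are declared neighbors when their codewords are close in Hamming distance. Neyshabur, Yadollahpour, Makarychev, Salakhutdinov and Srebro [17] discovered that such codes become considerably shorter if the query and the database are hashed by different maps. They observed this even for Euclidean neighbors among uniformly random points.

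The theorem in [17] does not account for these experiments. It concerns arbitrary codewords for $n$ specially placed points in $\mathbb R^n$, all of whose squared distances are within $1/n$ of the threshold. The separation in [15] uses a similar example. For natural similarities, the known theory rather suggests that asymmetry should not matter. It does not improve the locality sensitive hashing exponent [2], and its use for inner product search [22] can be avoided when queries are normalized [16]. Lower bounds for binary embeddings in high dimension concern data-oblivious or specific random maps [8, 9, 26], and so say nothing about the best learned hash. It has thus remained possible that the observed gap only reflects the difficulty of training symmetric codes.

In this paper we show that the gap is inherent, and we find its size. On Gaussian data with $R$ bits per dimension, the optimal error is of order $1/\sqrt R$ for symmetric linear hashes and, up to logarithms, $1/R$ for asymmetric ones. The lower bound applies to every arrangement of hyperplanes, and it bounds the misclassification probability itself rather than a squared-error surrogate. We also show that a symmetric *nonlinear* map attains the faster rate, so the loss comes from symmetry and linearity together.

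We then find the sharp exponents in fixed dimension, where the code must be correct on all pairs outside a small margin. This also determines, up to a factor $\sqrt{\log(1/\epsilon)}$, how many hyperplanes are needed for an $\epsilon$-uniform tessellation [8, 21] of a convex body. The closest earlier result is due to Bilyk and Lacey [3], who obtained the exponent $2-2/(d+1)$ for approximating all geodesic distances on the sphere $S^d$ by central hyperplanes. The Euclidean exponent is different, $2-3/(d+2)$, and our lower bound needs correctness at only one radius.

The two symmetric lower bounds are our main contribution. The constructions adapt known ideas:

- Using different thresholds on the two sides to estimate a product appears in [9], with random thresholds and rate $\epsilon^{-2}$.
- Low-discrepancy thresholds are used for multiplication in stochastic computing [1].
- Our symmetric code in fixed dimension extends a planar construction of Korsky [12].

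## 2 Minimum Code Lengths for Linear Threshold Hashes

A *linear threshold map* is $f(x)=\operatorname{sign}(Wx-b)\in\{\pm1\}^k$, where $\operatorname{sign}(0)=1$. The offset $b$ amounts to appending a constant coordinate to $x$, and rows of $W$ may be zero. A code $(f,g,\theta)$ predicts the similarity of $x$ and $y$ as $\operatorname{sign}(\langle f(x),g(y)\rangle-\theta)$. We compare three models, the last two of which come from [17]:

- **Lin:** $f=g$ is a linear threshold map.
- **Lin:Lin:** $f$ and $g$ are two linear threshold maps.
- **Lin:V:** $f$ is a linear threshold map and $g$ is any measurable map.

First let $x,y\sim N(0,I_d)$ be independent. Fix $p\in(0,1)$ and choose $r$ with $\Pr(\|x-y\|\le r)=p$. The target similarity is $S(x,y)=\operatorname{sign}(r-\|x-y\|)$. For a model M, let $k_{\rm M}$ be the least length of a code that disagrees with $S$ with probability at most $\epsilon$.

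**Theorem 1.** *There are $c,C>0$, depending only on $p$, such that for $\epsilon\le c$ and $d\ge\epsilon^{-C}$,*
$$
\frac{cd}{\epsilon^2}\le k_{\rm Lin}\le \frac{Cd}{\epsilon^2},
\qquad
\frac{cd}{\epsilon}\le k_{\rm Lin:V}\le k_{\rm Lin:Lin}\le \frac{Cd}{\epsilon}\log^{5/2}\frac1\epsilon .
$$

Giving false positives and false negatives different fixed weights changes only the constants.

Next fix a bounded set $\Omega\subset\mathbb R^d$. A code is *$\epsilon$-separating* if, for all $x,y\in\Omega$, it predicts $+1$ when $\|x-y\|\le1$ and $-1$ when $\|x-y\|\ge1+\epsilon$. Let $k^\Omega_{\rm M}$ be the least length of such a code.

**Theorem 2.** *Let $d\ge3$ and let $\Omega$ contain a ball of radius $20$. There are $c,C>0$, depending only on $d$ and $\Omega$, such that for $\epsilon\le c$,*
$$
c\,\epsilon^{-\frac{2d+1}{d+2}}\le k^\Omega_{\rm Lin}\le C\epsilon^{-\frac{2d+1}{d+2}}\sqrt{\log\tfrac1\epsilon},
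\qquad
\frac c\epsilon\le k^\Omega_{\rm Lin:V}\le k^\Omega_{\rm Lin:Lin}\le\frac C\epsilon\log\frac1\epsilon .
$$

In a 10-dimensional cube with a small enough neighborhood radius, for example, the two rates are $\epsilon^{-7/4}$ and $\epsilon^{-1}$.

Section 3 proves the asymmetric bounds, and Sections 4 and 5 prove the symmetric ones. The constants $c,C$ may change from line to line. We will often use that a standardized chi-square variable with at least two degrees of freedom has uniformly bounded density.

## 3 Short Asymmetric Codes

Two maps allow the pairs of thresholds to fill a square, whereas one map confines them to its diagonal. Write $\bar s$ for $s$ clipped to $[-L,L]$.

**Lemma 3.** *For $L>0$ and $N$ a multiple of $4$, there are linear threshold maps $f_0,g_0:\mathbb R\to\{\pm1\}^{2N}$ such that, for all $s,t$,*
$$
\langle f_0(s),g_0(t)\rangle=N-\frac{N}{2L^2}(\bar s-\bar t)^2+O(\log N).
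$$

*Proof.* There are $N$ points $(\xi_l,\zeta_l)\in[-L,L]^2$ such that every axis-parallel rectangle contains its proportional share of them up to $O(\log N)$ [18, Ch. 3]. Hence
$$
\sum_l\operatorname{sign}(s-\xi_l)\operatorname{sign}(t-\zeta_l)=N\bar s\bar t/L^2+O(\log N).
$$
Let $\gamma_l=L\sqrt{4l/N}$ for $1\le l\le N/4$. Append the bits $\operatorname{sign}(\gamma_l\pm s)$ to $f_0$, opposite constant bits $+1$ in $g_0$. They contribute
$$
2\#\{l:\gamma_l\ge|s|\}=\tfrac N2(1-\bar s^2/L^2)+O(1).
$$
Do the same with the two sides exchanged, and add the three contributions. ∎

**Upper bounds.** Apply the lemma to every coordinate. This gives $2Nd$ bits, and an affine function of $\langle f(x),g(y)\rangle$ equals
$$
\|x-y\|^2+\sum_j u_j+\sum_j u_j'. \tag{1}
$$
Here $u_j$ depends only on $(x_j,y_j)$ and satisfies $|u_j|\le CL^2(\log N)/N$, while $u'_j=(\bar x_j-\bar y_j)^2-(x_j-y_j)^2$.

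For Theorem 2, take $L$ with $\Omega\subseteq[-L,L]^d$, so that $u_j'=0$. Then $N=O(\epsilon^{-1}\log(1/\epsilon))$ suffices.

For Theorem 1, take $L=C\sqrt{\log(1/\epsilon)}$, so that $\mathbb E u_j'^2\le\epsilon^3$, and take $N$ of order $\epsilon^{-1}\log^{5/2}(1/\epsilon)$. Absorb the means of the two sums in (1) into $\theta$. By the inequalities of Hoeffding and Chebyshev, the centered sums are $O(\epsilon\sqrt d)$ except with probability $O(\epsilon)$. The probability that $\|x-y\|^2$ is within $O(\epsilon\sqrt d)$ of $r^2$ is also $O(\epsilon)$. Rescaling $\epsilon$ gives the bound.

**Lower bounds.** For Theorem 2, consider a unit segment through the center of the ball. Two of its points at distance $\epsilon$ must have different values of $f$, because some $y\in\Omega$ is at distance $1$ from one and $1+\epsilon$ from the other. Each bit changes at most once along the segment, so $k\ge\lfloor1/\epsilon\rfloor$.

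For Theorem 1 we count cells, as in [11]. If $k\le Rd$ with $R\ge1$, then $f$ has at most $(eR)^d$ cells of positive measure. Let $x'$ be a fresh sample from the cell of $x$. The code treats $(x,y)$ and $(x',y)$ alike, so its error is at least $\frac12\Pr(S(x,y)\ne S(x',y))$.

Put $\delta=1/(10R)$. Every ball of radius $\delta\sqrt d$ has Gaussian measure at most $(\sqrt e\,\delta)^d$. Summing over cells,
$$
\Pr(\|x-x'\|\le\delta\sqrt d)\le(e^{3/2}R\delta)^d\le2^{-d}.
$$
So with probability at least $1/2$, we have $\|x-x'\|>\delta\sqrt d$ and both squared norms are $d+O(\sqrt d)$.

Fix such a pair, and let $y_1$ be the projection of $y$ onto a two-dimensional subspace containing $x$ and $x'$. The numbers $r^2-\|x-y_1\|^2$ and $r^2-\|x'-y_1\|^2$ differ by a Gaussian of standard deviation at least $2\delta\sqrt d$. With probability at least $1/2$ they differ by at least $\delta\sqrt d$ and $\|y_1\|\le3$, in which case both are $d+O(\sqrt d)$. The independent $\chi^2_{d-2}$ variable $\|y-y_1\|^2$ then falls between them with probability at least $c\delta$. The error is therefore at least $c/R$.

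## 4 Approximate Symmetric Codes for Gaussian Data

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\Psi=2\Phi-1$.

### 4.1 Random hyperplanes

Let $b>0$ solve $b\Psi(b)=2\varphi(b)$, and use the bits $\operatorname{sign}(\langle w_i,x\rangle-b)$ with independent $w_i\sim N(0,I_d/d)$. The expected product of a bit at $x$ and at $y$ is a function of $(\|x\|^2,\|y\|^2,\langle x,y\rangle)/d$. This function is smooth near $(1,1,0)$, where its gradient is
$$
\big(-b\varphi(b)\Psi(b),\,-b\varphi(b)\Psi(b),\,4\varphi(b)^2\big)=-2\varphi(b)^2\,(1,1,-2).
$$
Outside an event of probability $O(1/d)$, the expected product is therefore
$$
\pi_0-2\varphi(b)^2\|x-y\|^2/d+O((\log d)/d)
$$
for a constant $\pi_0$.

Take $\theta=k(\pi_0-2\varphi(b)^2r^2/d)$. The variable $V=|\|x-y\|^2-r^2|/\sqrt d$ has bounded density. When $V\ge C(\log d)/\sqrt d$, Hoeffding's inequality bounds the probability of a wrong prediction by $\exp(-ckV^2/d)$. The expected error is thus at most $C\sqrt{d/k}+C(\log d)/\sqrt d$, which proves $k_{\rm Lin}\le Cd/\epsilon^2$.

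### 4.2 No arrangement does better

The next proposition, with $R$ a small multiple of $\epsilon^{-2}$, completes the proof of Theorem 1.

**Proposition 4.** *There are $c,C>0$, depending only on $p$, such that if $R\ge C$ and $d\ge R^C$, every Lin code with $k\le Rd$ bits has error at least $c/\sqrt R$.*

The proof conditions on a small subspace, after which $\langle f(x),f(y)\rangle$ is nearly Gaussian. The conditioning shifts the thresholds differently for $x$ and for $y$, so the remaining code is asymmetric. A Hermite identity shows that it can be accurate only if the shifts differ substantially. A monotonicity argument then shows that such shifts almost always move the mean Hamming distance far from the decision threshold.

*Proof.* Remove constant bits and normalize so that $\|w_i\|=1$. Call a quantity *negligible* if it is $O(R^Cd^{-c})$. Only finitely many such bounds occur below, so by enlarging the constant in the hypothesis we may assume each is at most $1/R$.

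**Step 1: removing crowded directions.** Put $K=d^{1/20}$ and $\delta=d^{-3}$. Given a subspace $U$, let $\sigma_i=\|P_{U^\perp}w_i\|$. Call $i$ *live* if $\sigma_i\ge\delta$, and in that case set $e_i=P_{U^\perp}w_i/\sigma_i$.

Start with any line $U$. While some unit vector $v\in U^\perp$ has $\sum_{\rm live}\langle e_i,v\rangle^2>K$, add $v$ to $U$. This multiplies each live $\sigma_i^2$ by $1-\langle e_i,v\rangle^2$, so it decreases $\sum_i\log(\sigma_i^2+\delta^2)$ by at least $K/2$. That sum ranges over an interval of length at most $7k\log d$. We therefore stop with
$$
\Big\|\sum_{\rm live}e_ie_i^\top\Big\|_{\rm op}\le K,\qquad n:=\dim U\le1+\frac{14k\log d}{K}. \tag{2}
$$
In particular, $n/d$ is negligible.

Let $\omega=(z,z')$ be the projections of $x,y$ onto $U$. Let $X,Y$ be their projections onto $U^\perp$, which has dimension $m=d-n\ge d/2$. For live $i$ define
$$
\alpha_i=\frac{b_i-\langle w_i,z\rangle}{\sigma_i},\qquad \alpha_i'=\frac{b_i-\langle w_i,z'\rangle}{\sigma_i},
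$$
and put
$$
H=\sum_{\rm live}\operatorname{sign}(\langle e_i,X\rangle-\alpha_i)\operatorname{sign}(\langle e_i,Y\rangle-\alpha_i')+\sum_{\text{not live}}f_i(z)f_i(z').
$$
Then $H=\langle f(x),f(y)\rangle$ except with probability $O(k\delta)$.

Let $Q=(2m-\|X-Y\|^2)/\sqrt{8m}$ and $\tau=\Phi^{-1}(1-p)$. The variable $Q$ is within $O(\sqrt{n/d})$ in $L^2$ of $(2d-\|x-y\|^2)/\sqrt{8d}$. By the Berry–Esseen theorem, $(2d-r^2)/\sqrt{8d}=\tau+O(d^{-1/2})$. Hence $S=\operatorname{sign}(Q-\tau)$ except with negligible probability.

Call $\omega$ *accurate* if
$$
\Pr\big(\operatorname{sign}(H-\theta)\ne\operatorname{sign}(Q-\tau)\mid\omega\big)<c_1/\sqrt R,
$$
where $c_1$ is a small constant on which the other constants will not depend. It suffices to show that accurate $\omega$ have negligible probability. Define
$$
a_i=\varphi(\alpha_i)\varphi(\alpha_i'),\quad A=\sum_{\rm live}a_i,\quad \Gamma=\sum_{\rm live}a_i(\alpha_i-\alpha_i')^2,\quad \bar H=\mathbb E[H\mid\omega].
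$$

In Steps 2–4 we fix an accurate $\omega$ and take expectations over $X,Y$. Put $Z=(H-\bar H)/\sqrt m$ and $B=\langle X,Y\rangle/\sqrt m$. For a standard normal $s$ and $q\ge1$, the Hermite polynomials satisfy
$$
\mathbb E[\operatorname{sign}(s-\alpha)\mathrm{He}_q(s)]=2\,\mathrm{He}_{q-1}(\alpha)\varphi(\alpha). \tag{3}
$$
This and direct computation give
$$
\mathbb EQ^2=\mathbb EB^2=1,\qquad \mathbb E[QB]=1/\sqrt2,\qquad \mathbb E[ZB]=4A/m. \tag{4}
$$

**Step 2: $A\ge cd/R^3$.** Suppose $\xi$ is a standard Gaussian vector conditioned on a convex set. By the Brascamp–Lieb inequality [5], all its exponential tilts have covariance at most $I$. Thus $\mathbb Ee^{\langle u,\xi-\mathbb E\xi\rangle}\le e^{\|u\|^2/2}$, and conditioning on an event of probability $q$ moves the mean by at most $\sqrt{2\log(1/q)}$. Every finitely valued function $T$ of $\xi$ therefore satisfies
$$
\mathbb E\big\|\mathbb E[\xi\mid T]-\mathbb E\xi\big\|^2\le2\operatorname{Ent}(T), \tag{5}
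$$
where Ent is the Shannon entropy.

Let $G=\operatorname{sign}(H-\theta)$. By the central limit theorem, $\mathbb E[\operatorname{sign}(Q-\tau)B]\to\sqrt2\varphi(\tau)$ as $m\to\infty$. Accuracy and Cauchy–Schwarz then give $\mathbb E[G\langle X,Y\rangle]\ge c\sqrt d$.

Let $M$ list the live bits of $X$ for which $|\alpha_i|\ge|\alpha_i'|$. Let $M'$ list the bits of $Y$ at the other live indices. A bit with threshold $\alpha$ has entropy at most $C\varphi(\alpha)^{1/2}$, so
$$
\operatorname{Ent}(M)+\operatorname{Ent}(M')\le C\sum a_i^{1/4}\le Ck^{3/4}A^{1/4}.
$$
With $\mu=\mathbb E[X\mid M]$ and $\mu'=\mathbb E[Y\mid M']$, write
$$
\langle X,Y\rangle=\langle\mu,Y\rangle+\langle X-\mu,\mu'\rangle+\langle X-\mu,Y-\mu'\rangle .
$$
By independence and (5), the first two terms have second moments at most $2\operatorname{Ent}(M)$ and $2\operatorname{Ent}(M')$.

For the third term, condition on $(M,M')$. Then $X$ and $Y$ are independent Gaussians conditioned on convex polyhedra. One factor of every product in $H$ is now fixed, so $H=T(X)+T'(Y)$, where $T$ and $T'$ each take at most $k+1$ values. Conditioning further on $(T,T')$ determines $G$. By (5) and Cauchy–Schwarz, the correlation of $G$ with the third term is at most $2\log(k+1)$. Altogether,
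$$
c\sqrt d\le C(k^{3/4}A^{1/4})^{1/2}+2\log(k+1),
$$
and hence $A\ge cd/R^3$.

**Step 3: Gaussian approximation.** For any square-integrable functions $F_i$ of two variables,
$$
\operatorname{Var}\sum_{\rm live}F_i(\langle e_i,X\rangle,\langle e_i,Y\rangle)\le K\sum_{\rm live}\operatorname{Var}F_i. \tag{6}
$$
Indeed, the covariance of the degree-$q$ Hermite parts of terms $i$ and $j$ is $\langle e_i,e_j\rangle^q$ times the inner product of the corresponding parts of $F_i$ and $F_j$. By (2) and the Schur product theorem, the matrix $(\langle e_i,e_j\rangle^q)_{ij}$ has norm at most $K$ for each $q\ge1$.

Put $h=d^{-1/8}$. Smooth each live sign function within distance $h$ of its jump, and let $\tilde Z$ be the resulting centered version of $Z$. By (6) and (2),
$$
\mathbb E(Z-\tilde Z)^2\le CKRh,\qquad \|\nabla\tilde Z\|\le \frac{C\sqrt{KR}}h,\qquad \|\nabla^2\tilde Z\|_{\rm op}\le\frac{CK}{h^2\sqrt d}.
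$$
Also $\mathbb E\|\nabla Q\|^4\le C$ and $\|\nabla^2Q\|_{\rm op}\le C/\sqrt d$.

We use the second-order Poincaré inequality [7] in the following form, which results from [20, Thm. 6.1.2] and the Gaussian Poincaré inequality. Let $F=(F_1,F_2)$ be a centered smooth function of a standard Gaussian vector, with $\mathbb E\|\nabla F_j\|^4\le\kappa_1^4$ and $\|\nabla^2F_j\|_{\rm op}\le\kappa_2$. If $N$ is a centered Gaussian with the same covariance, then every $C^2$ test function $\phi$ satisfies
$$
|\mathbb E\phi(F)-\mathbb E\phi(N)|\le C\kappa_1\kappa_2\|\nabla^2\phi\|_\infty .
$$
For $F=(\tilde Z,Q)$ we have $\kappa_1\kappa_2\le C\sqrt R\,d^{-1/20}$. Both this and $\|Z-\tilde Z\|_2$ are negligible.

Let $\lambda=\mathbb E[ZQ]$ and $\nu=\|Z-\lambda Q\|_2$. The Gaussian with the covariance of $(Z,Q)$ is $(\lambda N_1+\nu N_2,N_1)$, where $N_1,N_2$ are independent standard normals. By (4) and Step 2, both of its marginal densities are at most $CR^3$. We can therefore pass from smooth test functions to indicators of quadrants at negligible cost. With $t=(\theta-\bar H)/\sqrt m$, accuracy gives
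$$
\Pr\big(\operatorname{sign}(\lambda N_1+\nu N_2-t)\ne\operatorname{sign}(N_1-\tau)\big)\le2c_1/\sqrt R .
$$

If $\lambda\le0$, the left side is at least $\min(p,1-p)$. So $\lambda>0$, and the left side equals
$$
\mathbb E\,\Big|\Phi\Big(\frac{t-\nu N_2}\lambda\Big)-\Phi(\tau)\Big|\ \ge\ c\min\Big(1,\ \Big|\frac t\lambda-\tau\Big|+\frac\nu\lambda\Big).
$$
For the inequality, restrict to whichever of $N_2\ge1$ and $N_2\le-1$ makes the two deviations add. It follows that $|t|\le C\lambda$ and $\nu\le Cc_1\lambda/\sqrt R$. By (4), $|4A/m-\lambda/\sqrt2|\le\nu$, so $\lambda\le CA/d$. Since $A\le k$, we conclude that
$$
\nu\le\frac{Cc_1A}{d\sqrt R},\qquad |\bar H-\theta|\le CR\sqrt d. \tag{7}
$$

**Step 4: $\Gamma\ge A$.** Let $\mathbf{He}_q(X)$ be the Hermite tensor of order $q$. For $q,q'\ge1$ with $q+q'=4$, equation (3) gives
$$
T_{qq'}:=\mathbb E\big[H\,\mathbf{He}_q(X)\otimes\mathbf{He}_{q'}(Y)\big]
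=4\sum_{\rm live}a_i\,\mathrm{He}_{q-1}(\alpha_i)\,\mathrm{He}_{q'-1}(\alpha_i')\,e_i^{\otimes4}.
$$
Since $Q$ has degree two, Bessel's inequality bounds the Frobenius norm of each $T_{qq'}$ by $C\nu\sqrt m$. Using $\mathrm{He}_1(\alpha)=\alpha$ and $\mathrm{He}_2(\alpha)=\alpha^2-1$, we obtain the identity
$$
T_{22}-\tfrac12(T_{13}+T_{31})=4\sum_{\rm live}a_i\Big(1-\tfrac12(\alpha_i-\alpha_i')^2\Big)e_i^{\otimes4}.
$$
View the right side as a symmetric $m^2\times m^2$ matrix. It has rank at most $k$ and trace $4A-2\Gamma$. As in the Welch bound [25], the trace is at most $\sqrt k$ times the Frobenius norm in absolute value. By (7),
$$
|4A-2\Gamma|\le C\nu\sqrt{km}\le Cc_1A.
$$
For small $c_1$ this gives $\Gamma\ge A$. Every accurate $\omega$ therefore satisfies
$$
\Gamma\ge cd/R^3\qquad\text{and}\qquad|\bar H-\theta|\le CR\sqrt d. \tag{8}
$$

**Step 5: (8) is unlikely.** Write $z=z_0+e^\ell v$ and $z'=z_0-e^\ell v$ with $\|v\|=1$. The variables $z_0,v,\ell$ are independent. Since $\ell$ is the logarithm of a scaled $\chi_n$ variable, its density is at most $C\sqrt n$. Fix $z_0$ and $v$, and consider
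$$
\bar H=\sum_{\rm live}\Psi(\alpha_i)\Psi(\alpha_i')+\sum_{\text{not live}}f_i(z)f_i(z')
$$
as a function of $\ell$.

The second sum is nonincreasing, because the segments $[z,z']$ are nested. In the first sum, $d\alpha_i/d\ell=-d\alpha_i'/d\ell=(\alpha_i-\alpha_i')/2$. The function $\Lambda=\Psi/\varphi$ satisfies $\Lambda'(\alpha)=2+\alpha\Lambda(\alpha)\ge2$. Hence
$$
\frac{d}{d\ell}\Psi(\alpha_i)\Psi(\alpha_i')=-a_i(\alpha_i-\alpha_i')\big(\Lambda(\alpha_i)-\Lambda(\alpha_i')\big)\le-2a_i(\alpha_i-\alpha_i')^2 .
$$
So $\bar H$ is nonincreasing in $\ell$, with derivative at most $-2\Gamma$ almost everywhere.

The second condition in (8) thus defines an interval of $\ell$ over which $\int\Gamma\,d\ell\le CR\sqrt d$. The set where both conditions hold has length at most $CR^4/\sqrt d$. Its probability is at most $CR^4\sqrt{n/d}$, which is negligible. ∎

## 5 Symmetric Codes in Fixed Dimension

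We now prove the symmetric bounds in Theorem 2. Let $D(x,y)$ be the Hamming distance between $f(x)$ and $f(y)$. Each bit is monotone along a line, so $D$ is additive along lines.

### 5.1 Shifted families of parallel hyperplanes

By the zonotope approximation theorem of Matoušek [13] and Siegel [23], there are $m\le C\epsilon^{-2(d-1)/(d+2)}$ vectors $v_l$ such that
$$
\Big|\sum_l|\langle v_l,u\rangle|-\|u\|\Big|\le\epsilon\|u\|\quad\text{for all }u\in\mathbb R^d.
$$
Averaging over unit vectors $u$ gives $\sum_l\|v_l\|\le C$.

Put $N=\epsilon^{-1}\sqrt{m\log(1/\epsilon)}$ and choose independent uniform shifts $\xi_l\in[0,1]$. Use all hyperplanes $N\langle v_l,x\rangle+\xi_l\in\mathbb Z$ that meet a fixed ball containing $\Omega$. There are $O(N+m)=O(N)$ of them.

The contribution of family $l$ to $D(x,y)$ is within $1$ of its mean $N|\langle v_l,x-y\rangle|$. Likewise, the number of hyperplanes in the full family that meet a given ball of radius $1/N$ is within $1$ of its mean $2\|v_l\|$. Apply Hoeffding's inequality to both kinds of count, and take a union bound over a $1/N$-net of $\Omega$. The second count controls the change in $D$ when a point is moved to the net. We obtain shifts for which
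$$
\big|D(x,y)-N\|x-y\|\big|\le C\big(\epsilon N+\sqrt{m\log N}\big)\le C\epsilon N\quad\text{for all }x,y\in\Omega. \tag{9}
$$
Rescaling $\epsilon$ proves the upper bound.

### 5.2 No arrangement does better

We first show that the hyperplanes must be spread out at the scale $\eta=\epsilon^{2/(d+2)}$. We then show that the rounding errors in the resulting $\eta^{1-d}$ directions cannot cancel.

Write $B_t$ for the ball of radius $t$ about the origin, and assume $B_{20}\subseteq\Omega$. For an $\epsilon$-separating code there is an integer $\vartheta\ge0$ such that $D\le\vartheta$ at distance at most $1$ and $D>\vartheta$ at distance at least $1+\epsilon$.

Discard the constant bits and the hyperplanes that miss $B_{19}$, and let $k$ count the rest. This does not affect $D$ on $B_{19}$. Each remaining hyperplane cuts a random unit segment in $B_{20}$ with probability at least $c$, so $k\le C\vartheta$. More than $\vartheta$ hyperplanes cut a diameter of $B_1$. Thus $\vartheta<k$, and at least $ck$ hyperplanes meet $B_1$.

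**Lemma 5.** *For $x\in B_{17}$ and $t\ge\epsilon$, at most $Ctk$ hyperplanes pass within distance $t$ of $x$. Consequently, $D=\vartheta+O(\epsilon k)$ on unit segments in $B_{17}$.*

*Proof.* We may assume $t\le1/4$. Let $x_s=x+su$ for a uniformly random unit vector $u$. Then $D(x_{-2t},x_{1-2t})\le\vartheta<D(x_{2t},x_{1+3t})$, and additivity gives
$$
D(x_{-2t},x_{2t})<D(x_{1-2t},x_{1+3t}).
$$
A hyperplane within $t$ of $x$ is counted on the left with probability at least $c$. Any hyperplane is counted on the right with probability at most $Ct$, since a coordinate of $u$ has bounded density for $d\ge3$. Taking expectations proves the first claim. For the second, extend the unit segment by $\epsilon$. ∎

Let $\mathcal H$ be the set of hyperplanes meeting $B_4$, written with unit normals. For $i,j\in\mathcal H$, let $\alpha_{ij}\in[0,\pi/2]$ be their angle and let $\rho_{ij}=\min_\pm\|(w_i,b_i)\pm(w_j,b_j)\|$. Pairs are ordered and include $i=j$.

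**Lemma 6.** *For $\rho\ge\eta$, at most $Ck^2\rho^d$ pairs have $\rho_{ij}\le\rho$, and at most $Ck^2\rho^{d-1}$ pairs have $\alpha_{ij}\le\rho$.*

*Proof.* The second claim follows from the first. Partition directions into cells of size $\rho$, split each cell into $O(1/\rho)$ ranges of offsets, and apply Cauchy–Schwarz.

For the first claim we may take $\rho$ small. By compactness, it suffices to work in each of finitely many orthonormal coordinate systems with origin in $B_4$. In such a system, write hyperplane $i$ as $x_d=\langle a_i,x'\rangle+h_i$ with $x'\in\mathbb R^{d-1}$. A generic rotation of the arrangement ensures that no hyperplane is vertical. We must count the pairs of points $(a_i,h_i)$ with $\|a_i\|,|h_i|\le1$ that lie within $C\rho$ of each other.

*Planar sections.* For a unit vector $v\in\mathbb R^{d-1}$, let $\nu_v$ be the counting measure of all $k$ points $(\langle a_i,v\rangle,h_i)\in\mathbb R^2$. For $|\mu|,|s|\le5$, consider the line through $(0,s)$ with direction $(v,\mu)$, and put $\ell=\sqrt{1+\mu^2}$. Hyperplane $i$ crosses this line at signed arclength $-\ell(s-h_i)/(\mu-\langle a_i,v\rangle)$.

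Let $\beta_+$ and $\beta_-$ be the convolutions of $\mathbf 1_{[0,1]}$ with smooth probability densities supported in $[1,2]$ and $[-3,-2]$. Their supports are disjoint. Averaging Lemma 5 over the unit segments of the line, with these densities, gives
$$
(P_\pm\nu_v)(\mu,s):=\int\beta_\pm\Big(-\ell\,\frac{s-s'}{\mu-\mu'}\Big)\,d\nu_v(\mu',s')=\vartheta+O(\epsilon k). \tag{10}
$$

We use two standard facts [24, Ch. 7]. First, a kernel $\mathsf K(y,y-y')$ on $\mathbb R^2$ that is smooth for $y\ne y'$ and homogeneous of degree $0$ in its second argument defines a classical pseudodifferential operator of order $-2$. Its principal symbol is the Fourier transform of $\mathsf K$ in that argument. Second, a system of such operators whose principal symbols have no common zero has a left parametrix of order $2$.

The kernels in (10) have this form. Substitute $y-y'=(u,-tu/\ell)$ and recall that the Fourier transform of $|u|$ is $-2/\xi^2$ away from $0$. The principal symbols are then
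$$
-\frac2\ell\int\frac{\beta_\pm(t)\,dt}{(\xi_1-t\xi_2/\ell)^2}
$$
whenever the denominator has no zero on the support of $\beta_\pm$. For $\xi\ne0$ the denominator has at most one zero. So the formula applies to at least one of the two operators, and gives a nonzero value.

Let $\zeta_0:\mathbb R\to[0,1]$ be smooth and even, equal to $1$ on $[-3,3]$ and supported in $[-4,4]$. Put $\zeta=\zeta_0\otimes\zeta_0$. The parametrix gives
$$
\zeta\nu_v=E_+P_+\nu_v+E_-P_-\nu_v+\mathcal R\nu_v.
$$
Here $E_\pm$ have order $2$ and kernels compactly supported in $(-5,5)^2\times(-5,5)^2$. The kernel of $\mathcal R$ is smooth and compactly supported in $(\mu,s)$. Its derivatives are bounded uniformly in $(\mu',s')$, because the same holds for the kernels in (10) away from the diagonal. Since $\vartheta<k$ and $\nu_v$ has mass $k$, equation (10) yields the Sobolev bounds
$$
\zeta\nu_v=e_v+g_v,\qquad\|e_v\|_{H^{-2}}\le C\epsilon k,\qquad\|g_v\|_{H^d}\le Ck. \tag{11}
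$$

*Radon inversion.* Let $\gamma_j$ be the density of $N(0,\rho^2I_j)$. Fourier inversion in polar coordinates gives
$$
\gamma_{d-1}(a)=\int_{S^{d-2}}q(\langle a,v\rangle)\,dv,\qquad \hat q(\lambda)=c_d|\lambda|^{d-2}e^{-\rho^2\lambda^2/2}.
$$
By scaling, $|q(t)|\le C|t|^{1-d}$ uniformly in $\rho$. Define
$$
F(a,h)=\sum_i\zeta_0(h_i)\,\gamma_{d-1}(a-a_i)\,\gamma_1(h-h_i),
$$
$$
F_1(a,h)=\int_{S^{d-2}}\sum_i\zeta(\langle a_i,v\rangle,h_i)\,q(\langle a-a_i,v\rangle)\,\gamma_1(h-h_i)\,dv .
$$
For $\|a\|\le2$, the difference $F-F_1$ involves $q$ only at arguments of size at least $1$. Hyperplane $i$ passes through $(0,h_i)$, so Lemma 5 gives
$$
|F-F_1|\le C\sum_i\zeta_0(h_i)\gamma_1(h-h_i)\le Ck .
$$

The Fourier transform of $F_1$ at $(\lambda v,\tau)$ is $\widehat{\zeta\nu_v}(\lambda,\tau)\,e^{-\rho^2(\lambda^2+\tau^2)/2}$. By Plancherel's theorem and (11),
$$
\|F_1\|_2^2\le C\int_{S^{d-2}}\int_{\mathbb R^2}|\xi|^{d-2}e^{-\rho^2|\xi|^2}|\widehat{\zeta\nu_v}(\xi)|^2\,d\xi\,dv\le C(\rho^{-d-2}\epsilon^2+1)k^2\le Ck^2 .
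$$
Hence $\int_{\|a\|,|h|\le2}F^2\le Ck^2$. Every term in the expansion of $F^2$ is nonnegative, and each pair we are counting contributes at least $c\rho^{-d}$ to this integral. ∎

*Proof of the lower bound on $k^\Omega_{\rm Lin}$.* Put $s_i(x)=\langle w_i,x\rangle-b_i$. Averaging over a uniform unit vector $u$, define
$$
V(x)=\mathbb E_u[u\,D(x,x+u)]=-c_d'\sum_iw_i\operatorname{sign}(s_i)\,(1-s_i^2)_+^{(d-1)/2}.
$$
Since $\mathbb Eu=0$, Lemma 5 gives $\|V\|\le C\epsilon k$ on $B_{16}$. The distributional divergence of $V$ is a nonzero constant times $\sum_i\mathfrak m(s_i)$. Here $\mathfrak m$ is the unit point mass at $0$ minus a bounded even function supported in $[-1,1]$.

Take smooth radial functions $\phi,\psi$ supported in $B_1$, each of integral $1$. Require that $\phi\ge0$ and that the moments of $\psi$ of orders $1,\dots,d$ vanish. A subscript denotes dilation preserving the integral. For a scale $\delta\le\eta$ to be chosen, let
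$$
\mathcal K=\phi_\delta-\phi_\delta*\psi_\eta.
$$
Let $\kappa$ be the one-dimensional marginal of $\mathcal K$. It is even, supported in $[-2\eta,2\eta]$, has $\|\kappa\|_1\le C$, and annihilates polynomials of degree at most $d$.

Put $z=\mathfrak m*\kappa$. Convolving $\operatorname{div}V$ with $\mathcal K$ gives
$$
\Big|\sum_{i\in\mathcal H}z(s_i(x))\Big|\le C\epsilon k\,\|\nabla\mathcal K\|_1\le\frac{C\epsilon k}\delta\qquad(x\in B_2). \tag{12}
$$
Hyperplanes outside $\mathcal H$ do not contribute, because $z$ is supported in $[-2,2]$.

Fix a smooth radial $\chi\ge0$, supported in $B_2$ and equal to $1$ on $B_{3/2}$. Let $I_{ij}=\int\chi\,z(s_i)z(s_j)\,dx$. We bound $\sum I_{ij}$ from below, using positivity in the manner of [14, Ch. 5–6].

*Pairs with $\alpha_{ij}\le\eta$.* Write $z=z_0+z_1$, where $z_0\ge0$ is the marginal of $\phi_\delta$. Then $|z_1(s)|\le C\eta^{-1}\mathbf 1[|s|\le2\eta]+C$.

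The products $z_0(s_i)z_0(s_j)$ are nonnegative. They contribute at least $c/\delta$ when $i=j$ and the hyperplane meets $B_1$. The other products contribute at most $C\eta^{-1}\mathbf 1[\rho_{ij}\le C\eta]+C$ in absolute value. Indeed, two hyperplanes at angle at most $\eta$ that pass within $2\eta$ of a common point of $B_2$ have $\rho_{ij}\le C\eta$. By Lemma 6, these pairs contribute at least $ck/\delta-Ck^2\eta^{d-1}$ in total.

*Pairs with $\alpha=\alpha_{ij}>\eta$.* Since $z$ is even, we may orient the normals so that $\langle w_i,w_j\rangle=\cos\alpha$. Let $\chi_2$ be the two-dimensional marginal of $\chi$. The image of $\chi\,dx$ under $(s_i,s_j)$ has density
$$
J(s,t)=\frac1{\sin\alpha}\,\chi_2\Big(s+b_i,\ \frac{t+b_j-(s+b_i)\cos\alpha}{\sin\alpha}\Big).
$$
Thus $|\partial_t^dJ|\le C\alpha^{-d-1}$, and $J$ is supported in a strip $|t+b_j-s-b_i|\le C\alpha$.

By Taylor's theorem, $J*(\kappa\otimes\kappa)$ is bounded by $C\eta^d\alpha^{-d-1}$, and it is supported in a strip of the same form. Its integral against $\mathfrak m\otimes\mathfrak m$ is $I_{ij}$, so
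$$
|I_{ij}|\le C\eta^d\alpha^{-d-1}\big(\mathbf 1[\rho_{ij}\le C\alpha]+\alpha\big).
$$
By Lemma 6, the pairs with angle between $\alpha$ and $2\alpha$ contribute at most $Ck^2\eta^d/\alpha$. Summing over dyadic $\alpha\ge\eta$ gives $Ck^2\eta^{d-1}$.

Combining both cases with (12),
$$
\frac{C\epsilon^2k^2}{\delta^2}\ \ge\ \frac{ck}\delta-Ck^2\eta^{d-1}.
$$
Choose $\delta=c_2/(k\eta^{d-1})$ with $c_2$ small. Counting the diagonal pairs in Lemma 6 gives $k\eta^d\ge c$, so $\delta\le\eta$ as required. We obtain $\epsilon^2k^2\ge c\,\eta^{1-d}$, that is,
$$
k\ge c\,\epsilon^{-1-\frac{d-1}{d+2}}=c\,\epsilon^{-\frac{2d+1}{d+2}}. \qquad\blacksquare
$$

An arrangement is an *$\epsilon$-uniform tessellation* of a convex body if some fixed multiple of $D(x,y)$ is within $\epsilon$ of $\|x-y\|$ throughout the body. After rescaling the body, such an arrangement is $O(\epsilon)$-separating. Together with (9), this shows that for every convex body in dimension $d\ge3$, the smallest such tessellation has size $\epsilon^{-(2d+1)/(d+2)}$ up to a factor $O(\sqrt{\log(1/\epsilon)})$.

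## 6 Beyond Linear Maps

Symmetry alone does not force the slower rate in Theorem 1. A nonlinear map can let each point choose its own ordering of the thresholds, so that a typical pair of points behaves as if it were hashed by two different maps.

**Proposition 7.** *In the setting of Theorem 1, a code with $f=g$ nonlinear attains error $\epsilon$ with $O((d/\epsilon)\log^{7/2}(1/\epsilon))$ bits.*

*Proof.* Take $L=C\sqrt{\log(1/\epsilon)}$ and a prime $N$ of order $\epsilon^{-1}\log^{7/2}(1/\epsilon)$. Use equiprobable intervals of the last coordinate to assign a color $\chi(x)\in\{1,\dots,N-1\}$. Let $\tilde x$ denote the other coordinates. With $\xi_l=L(2l/N-1)$, use the bits
$$
\operatorname{sign}(x_j)\operatorname{sign}\big(|x_j|-\xi_{\chi(x)l\bmod N}\big),\qquad j<d,\quad 0\le l<N.
$$

Let $\Delta_h$ be the largest counting error of the point set $\{(l,hl\bmod N)/N\}$ over axis-parallel rectangles. Its average over $h\ne0$ is $O(\log^2N)$ [18, Ch. 5]. Given the two colors, with ratio $h$ modulo $N$, coordinate $j$ contributes $N\bar x_j\bar y_j/L^2+O(\Delta_h)$ to $\langle f(x),f(y)\rangle$. Both this error and the clipping error have mean zero, since they are odd in $x_j$.

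Append $N-1$ blocks of $2T$ bits, where $T=\lceil Nd^{3/4}\rceil$. This adds $O(d)$ bits. All of them are $+1$, except that block $\chi(x)$ contains
$$
T+\big\lfloor N(\|\tilde x\|^2-d)/(4L^2)\big\rfloor
$$
entries $-1$, with this count clipped to $[0,2T]$. Except with probability $O(\epsilon)$, the colors differ and neither count is clipped. The blocks then contribute a constant minus $N(\|\tilde x\|^2+\|\tilde y\|^2)/(2L^2)$, up to $O(1)$.

So one affine function of $\langle f(x),f(y)\rangle$, the same for all pairs of distinct colors, estimates $\|\tilde x-\tilde y\|^2$. The argument following (1) bounds the error, given such colors, by
$$
O\big(\epsilon+L^2\sqrt{\log(1/\epsilon)}\,\Delta_h/N\big).
$$
Omitting the last coordinate costs another $O(\epsilon)$. Average over $h$ and rescale $\epsilon$. ∎

## 7 Summary

The advantage of asymmetric linear hashing requires neither specially constructed data nor a failure of optimization. On Gaussian data, a symmetric linear hash needs about the square of the number of bits per dimension that an asymmetric one needs, however it is trained. Once there are two linear maps, making the database codewords arbitrary saves only logarithmic factors. In fixed dimension the symmetric exponent is $2-3/(d+2)$, against $1$ for asymmetric codes.

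Theorem 1 treats isotropic Gaussians, a fixed fraction of neighbors, and dimension at least polynomial in $1/\epsilon$. Theorem 2 treats neighborhood radii that are small compared with the region. We do not know the rates for general covariances or for a vanishing fraction of neighbors, nor whether Lin:Lin and Lin:V differ by a logarithmic factor.

## References

[1] A. Alaghi and J. P. Hayes. Fast and accurate computation using stochastic circuits. *DATE*, 2014.

[2] M. Aumüller, T. Christiani, R. Pagh and F. Silvestri. Distance-sensitive hashing. *PODS*, 2018.

[3] D. Bilyk and M. T. Lacey. One bit sensing, discrepancy, and Stolarsky principle. arXiv:1511.08452.

[4] J. Bourgain, J. Lindenstrauss and V. Milman. Approximation of zonoids by zonotopes. *Acta Math.*, 1989. (The scale $\eta$ in Section 5 first appears in their lower bound for zonotopes. Lemma 6 is a spatially localized analogue of that bound.)

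[5] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.

[6] M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.

[7] S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields*, 2009.

[8] S. Dirksen, S. Mendelson and A. Stollenwerk. Sharp estimates on random hyperplane tessellations. arXiv:2201.05204.

[9] S. Dirksen and A. Stollenwerk. Binarized Johnson–Lindenstrauss embeddings. arXiv:2009.08320.

[10] Y. Gong, S. Lazebnik, A. Gordo and F. Perronnin. Iterative quantization: a Procrustean approach to learning binary codes for large-scale image retrieval. *IEEE TPAMI*, 2013.

[11] V. K. Goyal, M. Vetterli and N. T. Thao. Quantized overcomplete expansions in $\mathbb R^N$: analysis, synthesis, and algorithms. *IEEE Trans. Inform. Theory*, 1998.

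[12] S. Korsky. Randomly shifted Steinhaus longimeters and Buffon discrepancy. arXiv:2605.10096.

[13] J. Matoušek. Improved upper bounds for approximation by zonotopes. *Acta Math.*, 1996.

[14] H. L. Montgomery. *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis*. AMS, 1994.

[15] B. Neyshabur, Y. Makarychev and N. Srebro. Clustering, Hamming embedding, generalized LSH and the max norm. *ALT*, 2014.

[16] B. Neyshabur and N. Srebro. On symmetric and asymmetric LSHs for inner product search. *ICML*, 2015.

[17] B. Neyshabur, P. Yadollahpour, Y. Makarychev, R. Salakhutdinov and N. Srebro. The power of asymmetry in binary hashing. *NIPS*, 2013. arXiv:1311.7662.

[18] H. Niederreiter. *Random Number Generation and Quasi-Monte Carlo Methods*. SIAM, 1992.

[19] M. Norouzi and D. J. Fleet. Minimal loss hashing for compact binary codes. *ICML*, 2011.

[20] I. Nourdin and G. Peccati. *Normal Approximations with Malliavin Calculus*. Cambridge University Press, 2012.

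[21] Y. Plan and R. Vershynin. Dimension reduction by random hyperplane tessellations. *Discrete Comput. Geom.*, 2014.

[22] A. Shrivastava and P. Li. Asymmetric LSH (ALSH) for sublinear time maximum inner product search (MIPS). *NIPS*, 2014.

[23] J. W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285.

[24] M. E. Taylor. *Partial Differential Equations II*. Springer, 1996.

[25] L. R. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inform. Theory*, 1974.

[26] X. Yi, C. Caramanis and E. Price. Binary embedding: fundamental limits and fast algorithm. *ICML*, 2015.
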